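\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\z}{\mathbf z}
\newcommand{\F}{\mathcal F_n}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tod}{\overset{d}{\to}}
\newcommand{\topr}{\overset{p}{\to}}

\title{\bf\large Regression Adjustment under Interference on Sparse Networks:\\ Efficiency Bounds and Minimax Rates below Degree $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Leng and Wu (2025) proved that regression-adjusted estimators of the average treatment effect under graphon interference are $\sqrt n$-asymptotically normal when the degree $d$ grows faster than $\sqrt n$. At smaller degrees a bias of order $1/d$ invalidates their theorem. We determine what can be achieved there, assuming that the mean outcome has smoothness $s>1$ in the fraction of treated neighbors. (1) A polynomial adjustment for that fraction gives a centered central limit theorem and valid confidence intervals for $n^{1/s}\ll d\ll n$. Under the outcome conditions of Fan, Leng and Wu, the degree threshold falls from $n^{1/2}$ to $n^{1/3}$. (2) For $d\asymp n^\gamma$ in this range we find the exact efficiency bound and attain it. The bound is a step function of $\gamma$, with jumps at $1/2,1/4,1/6,\dots$. On Erd\H os--R\'enyi graphs the residual variance is multiplied successively by $1,3/2,15/8,35/16,\dots$. (3) The threshold $n^{1/s}$ is sharp. For rational treatment probabilities we obtain the minimax rate at every degree $1\le d\ll n$, and it is not monotone in $d$.
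\end{abstract}

\noindent{\it Keywords:} Average Treatment Effect; Network Interference; Regression Adjustment; Efficiency Bound; Minimax Rate

\section{Introduction}

A randomized experiment on $n$ units records outcomes $Y_i\in\mathbb R$, covariates $\z_i\in\mathbb R^p$, and independent treatments $W_i\sim\text{Bernoulli}(\pi)$, where $\pi\in(0,1)$ is known. The units are the vertices of an observed graph $G_n$ whose degrees are of order $d$. Each outcome responds to the unit's own treatment and to its \emph{exposure} $X_i$, the fraction of its neighbors that are treated. Thus $Y_i=f_i(W_i,X_i)$ for a random function $f_i$.

Write $m_w(x)=Ef_i(w,x)$. As degrees grow, the expected direct effect $\tau_n=E\{m_1(X_1)-m_0(X_1)\}$ converges to
\begin{equation}\label{eq:tau}
\tau=m_1(\pi)-m_0(\pi).
\end{equation}
This is the average treatment effect (ATE) studied by \citet{FLW}, and it is our target at every degree. It is the effect of treating a unit when a fraction $\pi$ of its contacts is treated. Unlike $\tau_n$, it does not depend on the network in which the experiment was run.

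\subsection{Literature review}

Without interference, the benefit of linear adjustment was established by \citet{Lin}, and the efficiency bound is due to \citet{Hahn}. \citet{LW} introduced the graphon model of interference and proved central limit theorems for unadjusted estimators. \citet{FLW} extended these to linear and kernel adjustments, and proved optimality within two classes of adjusted differences in means. For the target $\tau$, both papers require $d\gg\sqrt n$.

At smaller degrees, \citet{LW} obtain a limit theorem centered at the direct effect on the realized graph, and \citet{PW} extend it to deterministic graph sequences. \citet{YZL} study covariate adjustment for such finite-population effects. That centering generally differs from $\tau$ by a term of order $1/d$, so these results do not give $\sqrt n$-inference on $\tau$ when $d\lesssim\sqrt n$. The design-based minimax theories of \citet{KHS} and \citet{KA} concern contrasts between fixed exposures under worst-case potential outcomes, which is also a different problem. We ask:
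\begin{center}
\textit{How accurately can $\tau$ be estimated when the degrees are of order $\sqrt n$ or smaller?}
\end{center}

Several ingredients of our answer are known. Regressing on functions of the neighbors' treatments was proposed by \citet{Chin} for global effects, and \citet{LWZ} and \citet{ZWL} use such variables to gain precision. Our weights are those of polynomial regression, whose variance is known to increase at each even order \citep{FG}. The constant that measures this increase is a reciprocal Christoffel function; see \citet{BK} for its role in pointwise density estimation. To our knowledge, the efficiency bounds below degree $\sqrt n$ and the minimax rates are new.

\subsection{Our contributions}

\begin{enumerate}
\item \textbf{Inference below degree $\sqrt n$.} If $m_0,m_1$ are H\"older of order $s$, our estimator is centered and $\sqrt n$-asymptotically normal for $n^{1/s}\ll d\ll n$ (Theorem~\ref{th:lin}). Its variance can be estimated with no rank condition on the graphon (Theorem~\ref{th:var}).
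\item \textbf{Exact efficiency bounds.} We find the smallest asymptotic variance among all regular estimators. It contains a graphon-dependent factor $\kappa_L$ that jumps whenever $d$ crosses $n^{1/(2L)}$ (Theorem~\ref{th:opt}). A nonparametric adjustment attains the bound, with no density or smoothness condition in the covariates (Theorem~\ref{th:np}).
\item \textbf{Sharp threshold and minimax rates.} For diverging degrees, the rate $n^{-1/2}$ is uniformly attainable if and only if $d\gtrsim n^{1/s}$. Two further regimes lie below this threshold (Theorem~\ref{th:rate}).
\end{enumerate}

\noindent\textbf{Notations.} Put $\pi_1=\pi$, $\pi_0=1-\pi$ and $n_w=\sum_iI(W_i=w)$. We write $a_n\ll b_n$ for $a_n=o(b_n)$, $a_n\lesssim b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ when both $a_n\lesssim b_n$ and $b_n\lesssim a_n$. Positive constants $c,C$ do not depend on $n$. The variable $Z$ is standard normal, $(f,\z)$ is a generic copy of $(f_i,\z_i)$, and $[y]_A=(-A)\vee(y\wedge A)$. With $k_s=\lceil s\rceil-1$, the class $\mathcal H(s,B)$ consists of the functions $m$ on $[0,1]$ with $|m^{(k)}|\le B$ for $0\le k\le k_s$ and $|m^{(k_s)}(x)-m^{(k_s)}(y)|\le B|x-y|^{s-k_s}$.

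\medskip
\noindent\textbf{Organization.} Section~\ref{sec:reg} treats linear adjustment and Section~\ref{sec:var} its variance. Section~\ref{sec:np} gives the efficient estimator and the efficiency bound. Section~\ref{sec:rate} gives the minimax rates, and Section~\ref{sec:con} concludes. The proofs are in the supplementary material.

\section{Regression-based Estimators}\label{sec:reg}

Let $(E_{ij})$ be the adjacency matrix of the simple undirected graph $G_n$. Set $N_i=\sum_jE_{ij}$, $M_i=\sum_jE_{ij}W_j$ and $X_i=M_i/N_i$, with $0/0=0$.

\begin{assumption}[Anonymous Interference]\label{a1}
We have $Y_i=f_i(W_i,X_i)$, where the pairs $(f_i,\z_i)$ are i.i.d.\ with law $P$. These pairs, the treatments, and the graph with its latent variables are mutually independent.
\end{assumption}

The independence of $(f_i,\z_i)$ from the graph is also used in the variance calculations of \citet{FLW}.

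\begin{assumption}[Random Graph]\label{a2}
Given i.i.d.\ $U_i\sim U(0,1)$, the edges $E_{ij}$, $i<j$, are independent $\mathrm{Bernoulli}(\rho_nh(U_i,U_j))$ variables, where $h$ is symmetric and measurable. Moreover:
\begin{enumerate}
\item $0\le h\le c_u$, $\rho_nc_u\le1$, and $D(u):=\int_0^1h(u,v)\,dv\ge c_l>0$ for all $u$;
\item $\rho_n\to0$ and $d:=n\rho_n\ge1$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Smoothness and Moments]\label{a3}
For some $s>1$ and $B>0$, and for $w=0,1$:
\begin{enumerate}
\item $m_w\in\mathcal H(s,B)$;
\item the family $\{f(w,x)^2:x\in[0,1]\}$ is uniformly integrable, and $E\{f(w,x)-f(w,\pi)\}^2\to0$ as $x\to\pi$;
\item $\z$ has a finite, positive definite covariance matrix.
\end{enumerate}
\end{assumption}

\citet{FLW} assume that $f$ and its first three derivatives in $x$ have square-integrable envelopes. This implies parts 1 and 2 with $s=3$. Here only the mean curves need to be smooth, so binary outcomes are allowed as well.

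Fix an integer $L\ge0$ and let $\mathbf t_i=(1,X_i-\pi,\dots,(X_i-\pi)^{2L+1})^\top$. The weights
\begin{equation}\label{eq:w}
\omega_{wi}=I(W_i=w)\,\mathbf e_1^\top\Big(\sum_{j:W_j=w}\mathbf t_j\mathbf t_j^\top\Big)^{-1}\mathbf t_i,\qquad \mathbf e_1=(1,0,\dots,0)^\top,
\end{equation}
evaluate at $x=\pi$ a least-squares polynomial fitted within arm $w$. For functions $g_1,g_0$, define
\begin{equation}\label{eq:est}
\hat\tau_L(g_1,g_0)=\sum_{w=0}^1(2w-1)\Big[\frac1n\sum_{i=1}^ng_w(\z_i)+\sum_{i=1}^n\omega_{wi}\{Y_i-g_w(\z_i)\}\Big].
\end{equation}
Our linear estimator $\hat\tau_L$ takes for $g_w$ the least-squares fit of $Y_i$ on $(1,\z_i)$ within arm $w$. If $\omega_{wi}$ is replaced by $I(W_i=w)/n_w$, it becomes the estimator in Theorem 2 of \citet{FLW}, which we call $\hat\tau_{lin}$. Estimators are set to zero when a required inverse does not exist.

The limit law depends on the graph through the variable
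\[
T=Z/\sqrt{D(U)},
\]
where $U\sim U(0,1)$ is independent of $Z$. Put $a_k=E\{D(U)^{-k}\}$ and
\begin{equation}\label{eq:kappa}
\mathbb H_L=(ET^{j+k})_{0\le j,k\le2L+1},\qquad \kappa_L=\mathbf e_1^\top\mathbb H_L^{-1}\mathbf e_1 .
\end{equation}
The matrix $\mathbb H_L$ is invertible because $T$ has a density. Finally, let
\begin{equation}\label{eq:V}
V_L(g_1,g_0)=\var\{g_1(\z)-g_0(\z)\}+\kappa_L\sum_{w=0}^1\frac{E\{f(w,\pi)-g_w(\z)\}^2}{\pi_w}.
\end{equation}
Denote by $V_{reg,L}$ its value when $g_w$ is the best affine predictor of $f(w,\pi)$ from $\z$.

\begin{theorem}[Asymptotic normality of $\hat\tau_L$]\label{th:lin}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and
\begin{equation}\label{eq:deg}
d^{\,s\wedge(2L+2)}/n\to\infty .
\end{equation}
Then $\sqrt n(\hat\tau_L-\tau)\tod N(0,V_{reg,L})$.
\end{theorem}

Take $s=3$ to compare with \citet{FLW}. For $L=0$, condition \eqref{eq:deg} is their condition $\sqrt n\rho_n\to\infty$, and $V_{reg,0}$ is their variance without its last, network term. Our main interest is $L\ge1$. With $L=1$ the condition becomes $d\gg n^{1/3}$. For infinitely differentiable mean curves, every polynomial growth rate of $d$ below $n$ is covered by some $L$.

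The next result shows that the estimator had to change.

\begin{proposition}[Bias of $\hat\tau_{lin}$]\label{pr:bias}
Under Assumptions \ref{a1}--\ref{a3} with $s>2$ and $d\gg\log n$,
\[
\hat\tau_{lin}-\tau=\frac{\pi(1-\pi)a_1}{2d}\{m_1''(\pi)-m_0''(\pi)\}+o_p(d^{-1})+O_p(n^{-1/2}).
\]
\end{proposition}

Removing the bias multiplies the residual variance by $\kappa_L$. This factor is largest when all expected degrees are equal.

\begin{proposition}[The factors $\kappa_L$]\label{pr:kappa}
We have $1=\kappa_0<\kappa_1<\kappa_2<\cdots$, and
\[
\kappa_1=\frac{3a_2}{3a_2-a_1^2},\qquad \kappa_L\le\frac{2L+1}{4^L}\binom{2L}{L}.
\]
The last bound is an equality when $D$ is constant.
\end{proposition}

\section{Variance Estimation}\label{sec:var}

Let $\hat g_{wi}$ be the fitted value used for $g_w(\z_i)$ in \eqref{eq:est}. Put $\hat\Delta_i=\hat g_{1i}-\hat g_{0i}$, with average $\bar\Delta$, and define
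\begin{equation}\label{eq:Vhat}
\hat V_L=\frac1n\sum_{i=1}^n(\hat\Delta_i-\bar\Delta)^2+\sum_{w=0}^1\Big(n\sum_{i=1}^n\omega_{wi}^2\Big)\frac1{n_w}\sum_{i:W_i=w}(Y_i-\hat g_{wi})^2 .
\end{equation}

\begin{theorem}\label{th:var}
Under the conditions of Theorem \ref{th:lin}, $\hat V_L\topr V_{reg,L}$.
\end{theorem}

Hence, when $V_{reg,L}>0$, the Wald interval with standard error $(\hat V_L/n)^{1/2}$ has asymptotically exact coverage. It uses the graph only through the exposures $X_i$. In particular, it needs neither the low-rank assumption nor the eigendecomposition in Theorem 4 of \citet{FLW}.

\section{Nonparametric Adjustment}\label{sec:np}

Let $\mu_w(\z)=E\{f(w,\pi)\mid\z\}$ and $\sigma_w^2=E\var\{f(w,\pi)\mid\z\}$. Inserting $\mu_1,\mu_0$ into \eqref{eq:V} gives
\begin{equation}\label{eq:Vnp}
V_{np,L}=\var\{\mu_1(\z)-\mu_0(\z)\}+\kappa_L\Big(\frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}\Big).
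\end{equation}
We reach this variance by cross-fitting \citep{DML}. Independent fair coins divide the units into two folds. For unit $i$, let $\hat g_{wi}$ be the value at $\z_i$ of a regression estimate trained on the arm-$w$ units of the other fold. The estimator $\hat\tau_{np,L}$ is \eqref{eq:est} with these fitted values and the full-sample weights \eqref{eq:w}.

To be concrete, we use a histogram. Its cells are the dyadic cubes of side $2^{-j_n}$ in $[-2^{j_n},2^{j_n})^p$, together with the complement of that box. Here $j_n\to\infty$ slowly enough that the number of cells $J_n$ is $o(n)$. The estimate is the mean outcome in each cell, or zero if the cell is empty. Any learner that satisfies the conclusion of Lemma~\ref{lem:hist} could be used instead.

To state optimality we need neighborhoods of the outcome law $P$. The law of the graph and of the treatments stays fixed.

\begin{definition}[Local alternatives]\label{def:local}
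Let $\mathcal N_\epsilon(P)$ be the set of laws $\tilde P$ that satisfy parts 2 and 3 of Assumption \ref{a3} and the following two conditions for $w=0,1$.
\begin{enumerate}
\item The mean curves satisfy $\tilde m_w-m_w\in\mathcal H(s,1)$.
\item For every $x$, the law of $(\z,f(w,x))$ under $\tilde P$ has a density $\Lambda_{w,x}$ with respect to its law under $P$, and $|\Lambda_{w,x}-1|\le\epsilon+|x-\pi|$.
\end{enumerate}
A sequence $P_n$ is \emph{local} if $P_n\in\mathcal N_{\epsilon_n}(P)$ for large $n$ and some $\epsilon_n\to0$. An estimator $\hat\vartheta_n$ is \emph{regular} with limit $Q$ if $\sqrt n\{\hat\vartheta_n-\tau(P_n)\}\tod Q$ under every local sequence.
\end{definition}

\begin{theorem}[Asymptotic normality of $\hat\tau_{np,L}$]\label{th:np}
Under the conditions of Theorem \ref{th:lin}, and under every local sequence $P_n$ (in particular $P_n=P$),
\[
\sqrt n\{\hat\tau_{np,L}-\tau(P_n)\}\tod N(0,V_{np,L}).
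\]
Moreover, \eqref{eq:Vhat} with the cross-fitted values converges in probability to $V_{np,L}$.
\end{theorem}

The factor $\kappa_L$ might appear to be a defect of polynomial fitting. The next theorem shows that it cannot be avoided. Its estimators are arbitrary functions of $G_n$ and $\{Y_i,W_i,\z_i\}_{i=1}^n$, and they may use $h$ and $\rho_n$.

\begin{theorem}[Efficiency bound]\label{th:opt}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, $d\gg\log n$, and $\inf_{w,x}E\var\{f(w,x)\mid\z\}>0$.
\begin{enumerate}
\item[(a)] If $d^{2L}=O(n)$, the limit of every regular estimator is the convolution of $N(0,V_{np,L})$ with a probability law.
\item[(b)] Let $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. If $d^{2L}=o(n)$, then for every estimator $\hat\vartheta_n$ and every $\epsilon>0$,
\[
\liminf_{n\to\infty}\sup_{\tilde P\in\mathcal N_\epsilon(P)}E_{\tilde P}\,\ell\big(\sqrt n\{\hat\vartheta_n-\tau(\tilde P)\}\big)\ge E\,\ell\big(V_{np,L}^{1/2}Z\big).
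\]
\item[(c)] If \eqref{eq:deg} holds, then $\hat\tau_{np,L}$ is regular with limit $N(0,V_{np,L})$. The limit superior of its maximal risk in (b) tends to $E\,\ell(V_{np,L}^{1/2}Z)$ as $\epsilon\to0$.
\end{enumerate}
\end{theorem}

The location of the jumps has a simple explanation. Exposures lie within about $d^{-1/2}$ of $\pi$, so a term $(x-\pi)^{2l}$ changes the mean outcomes by about $d^{-l}$. If $d^{-l}\ll n^{-1/2}$, the term can be ignored. Otherwise its coefficient is a nuisance parameter that must be estimated.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{th:opt}, let $d\asymp n^\gamma$ with $1/s<\gamma<1$. The efficiency bound for regular estimators is $V_{np,L}$ with $L=\lfloor1/(2\gamma)\rfloor$. It is attained by $\hat\tau_{np,\hat L}$, where $\hat L=\lfloor\log(n\log n)/\{2\log(\bar N\vee2)\}\rfloor$ and $\bar N$ is the average degree.
\end{corollary}

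This estimator requires no knowledge of $s$, $B$, $h$ or $\gamma$. For Erd\H os--R\'enyi graphs and sufficiently smooth mean curves, the first steps are as follows.
\begin{center}
\begin{tabular}{c|cccc}
\hline
degree exponent $\gamma$ & $(1/2,1)$ & $(1/4,1/2]$ & $(1/6,1/4]$ & $(1/8,1/6]$\\\hline
polynomial degree $2L+1$ & 1 & 3 & 5 & 7\\
factor $\kappa_L$ & 1 & $3/2$ & $15/8$ & $35/16$\\\hline
\end{tabular}
\end{center}
The first column is the bound of \citet{Hahn}. By Theorem~\ref{th:opt}(a), no regular estimator reaches it when $\log n\ll d\lesssim\sqrt n$.

\section{Minimax Rates}\label{sec:rate}

It remains to consider degrees below $n^{1/s}$. Let $\mathcal P(s,B)$ be the set of laws that satisfy Assumption \ref{a3} and $\sup_{w,x}\var f(w,x)\le B^2$. Define
\[
r_n=\begin{cases}
n^{-1/2}, & d\ge n^{1/s},\\[2pt]
(n\sqrt d)^{-s/(2s+1)}, & n^{2/(4s+1)}\le d<n^{1/s},\\[2pt]
d^{1/4}n^{-1/2}, & 1\le d<n^{2/(4s+1)}.
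\end{cases}
\]

\begin{theorem}[Minimax rate]\label{th:rate}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and let $s>1$.
\begin{enumerate}
\item[(a)] For every $\pi\in(0,1)$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\,\inf_{\hat\vartheta_n}\sup_{P\in\mathcal P(s,B)}{\Pr}_P\{|\hat\vartheta_n-\tau(P)|\ge cr_n\}\ge1/4 .
\]
\item[(b)] If $d\ge n^{2/(4s+1)}$, or if $\pi$ is rational, there is an estimator with $\hat\vartheta_n-\tau(P)=O_p(r_n)$ uniformly over $\mathcal P(s,B)$.
\end{enumerate}
\end{theorem}

The lower bound uses only smooth deterministic curves plus Gaussian noise. For $s=3$ these laws satisfy the outcome conditions of \citet{FLW} with uniform constants, so the exponent $1/3$ is sharp in their model.

For rational $\pi$ the problem is hardest at $d=n^{2/(4s+1)}$; when $s=3$, the rate there is $n^{-6/13}$. On still sparser graphs the rate improves, because about $n/\sqrt d$ units have exposure exactly $\pi$.

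\section{Conclusion}\label{sec:con}

The degree $\sqrt n$ is the first of a sequence of thresholds at which the efficiency bound for $\tau$ jumps. The parametric rate survives down to degree $n^{1/s}$, and polynomial adjustment for the exposure is efficient at every polynomial degree scale above that point and below $n$.

Our results are asymptotic, and we have not studied finite-sample performance. They do not cover dense graphs, where the limit theorems of \citet{FLW} continue to apply, or outcomes that depend on the latent positions. We have not determined the exact constant when $d\lesssim n^{1/s}$. For irrational $\pi$ and $d<n^{2/(4s+1)}$ we have proved only a lower bound.

\begin{thebibliography}{99}\small
\bibitem[Bertin and Klutchnikoff(2026)]{BK} Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.
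\bibitem[Bickel et~al.(1993)]{BKRW} Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\bibitem[Chernozhukov et~al.(2018)]{DML} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68.
\bibitem[Chin(2019)]{Chin} Chin, A. (2019). Regression adjustments for estimating the global treatment effect in experiments with interference. \emph{Journal of Causal Inference}, 7:20180026.
\bibitem[Dembo et~al.(2001)]{DKS} Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. \emph{Bernoulli}, 7:343--350.
\bibitem[Fan and Gijbels(1996)]{FG} Fan, J. and Gijbels, I. (1996). \emph{Local Polynomial Modelling and Its Applications}. Chapman and Hall.
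\bibitem[Fan et~al.(2025)]{FLW} Fan, X., Leng, C. and Wu, W. (2025). Causal inference under interference: Regression adjustment and optimality. arXiv:2502.06008.
\bibitem[Hahn(1998)]{Hahn} Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66:315--331.
\bibitem[Kandiros et~al.(2026)]{KHS} Kandiros, V., Harshaw, C. and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
\bibitem[Karwa and Airoldi(2026)]{KA} Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
\bibitem[Li and Wager(2022)]{LW} Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. \emph{Annals of Statistics}, 50:2334--2358.
\bibitem[Lin(2013)]{Lin} Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. \emph{Annals of Applied Statistics}, 7:295--318.
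\bibitem[Lu et~al.(2024)]{LWZ} Lu, X., Wang, Y. and Zhang, Z. (2024). Adjusting auxiliary variables under approximate neighborhood interference. arXiv:2411.19789.
\bibitem[Park and Wager(2026)]{PW} Park, B. and Wager, S. (2026). Treatment effect estimation under convergent network interference. arXiv:2603.25032.
\bibitem[Stone(1977)]{Stone} Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics}, 5:595--620.
\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Yu et~al.(2026)]{YZL} Yu, H., Zhao, A. and Liu, H. (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.
\bibitem[Yu(2008)]{Yu} Yu, Y. (2008). On the maximal correlation coefficient. \emph{Statistics and Probability Letters}, 78:1072--1075.
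\bibitem[Zhang et~al.(2026)]{ZWL} Zhang, H., Wei, Y. and Liu, H. (2026). Rerandomization and high-dimensional adjustment with assignment-dependent auxiliary variables under network interference. arXiv:2610.27741.
\end{thebibliography}

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\section*{Proofs}

Let $\F$ be generated by the latent variables, the graph and the treatments. Their joint law does not depend on the outcome law, and given $\F$ the pairs $(\z_i,Y_i)$ are independent. Set
\[
t_n(x)=\sqrt{\frac{d}{\pi(1-\pi)}}\,(x-\pi),\qquad T_i=t_n(X_i).
\]
We shall use the elementary inequality
\begin{equation}\label{eq:bin}
E\{1+\mathrm{Bin}(k-1,q)\}^{-1}\le(kq)^{-1}.
\end{equation}

In Theorems \ref{th:lin}--\ref{th:opt} and Proposition \ref{pr:bias} we have $d\gg\log n$. By Lemma \ref{lem:design}, there is a deterministic $\delta_n\to0$ such that $\max_i|X_i-\pi|\le\delta_n$ with probability tending to one. In those proofs, and in Lemmas \ref{lem:clt} and \ref{lem:hist}, we work on this $\F$-measurable event.

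Let $F(\z,y)$ be a polynomial of degree at most two in $y$ and finitely many fixed square-integrable functions of $\z$. Under a local sequence, $|\Lambda_{w,x}-1|\le\epsilon_n+\delta_n$ at every observed exposure. Part 2 of Assumption \ref{a3} therefore shows that the conditional laws of the $F(\z_i,Y_i)$ are uniformly integrable, and that
\begin{equation}\label{eq:mom}
\max_{i:W_i=w}\big|E\{F(\z_i,Y_i)\mid\F\}-E_PF(\z,f(w,\pi))\big|\to0 .
\end{equation}
The weak law for uniformly integrable independent arrays, applied given $\F$, yields
\begin{equation}\label{eq:lln}
\frac1{n_w}\sum_{i:W_i=w}F(\z_i,Y_i)\topr E_PF(\z,f(w,\pi)).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:lin}]
Let $g_w$ be the best affine predictor, with slope $\beta_w$, and let $\hat\beta_w$ be the fitted slope. By \eqref{eq:lln}, the fitted slopes and intercepts are consistent. Since $\sum_i\omega_{wi}=1$,
\[
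\hat\tau_L-\hat\tau_L(g_1,g_0)=\sum_w(2w-1)(\hat\beta_w-\beta_w)^\top\sum_i(n^{-1}-\omega_{wi})(\z_i-E\z).
\]
Given $\F$, the inner sum has mean zero and covariance $\sum_i(n^{-1}-\omega_{wi})^2\cov(\z)$, which is $O_p(n^{-1})$ by Lemma \ref{lem:design}. The difference is therefore $o_p(n^{-1/2})$. The residuals $f(w,\pi)-g_w(\z)$ are orthogonal to all affine functions of $\z$, so Lemma \ref{lem:clt} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:bias}]
The fitted slopes are $O_p(1)$ by \eqref{eq:lln}, and the covariate imbalances are $O_p(n^{-1/2})$. Chebyshev's inequality given $\F$ then shows that
\[
\hat\tau_{lin}=\sum_w\frac{2w-1}{n_w}\sum_{i:W_i=w}m_w(X_i)+O_p(n^{-1/2}).
\]
Expand $m_w$ to second order at $\pi$, with remainder $O(|x-\pi|^{s\wedge3})$. Apply Lemma \ref{lem:cov} with $S=\{i:N_i\ge c_ld/2\}$, $\phi_i=X_i-\pi$ and $q_n=C/d$. As $S$ contains all units with probability tending to one, the linear terms contribute $O_p(n^{-1/2})$. By Lemma \ref{lem:design}, the average of $(X_i-\pi)^2$ in either arm is $\{\pi(1-\pi)a_1+o_p(1)\}/d$. The remainders average to $O_p(d^{-(s\wedge3)/2})=o_p(1/d)$.
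\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:kappa}]
Let $\varphi_0=1,\varphi_1,\dots$ be the orthonormal polynomials of the law of $T$. The Cauchy--Schwarz inequality, in the monomial and in the orthonormal basis, gives
\begin{equation}\label{eq:chr}
\kappa_L=\max_{q\ne0,\ \deg q\le2L+1}\frac{q(0)^2}{Eq(T)^2}=\sum_{j=0}^{2L+1}\varphi_j(0)^2 .
\end{equation}
Since $T$ is symmetric, $\varphi_j$ has the parity of $j$, and $t\varphi_j=\xi_{j+1}\varphi_{j+1}+\xi_j\varphi_{j-1}$ for $j\ge1$, with constants $\xi_j>0$. Hence
\[
\varphi_{2l+1}(0)=0,\qquad \varphi_{2l+2}(0)=-(\xi_{2l+1}/\xi_{2l+2})\varphi_{2l}(0)\ne0 .
\]
This proves $\kappa_0=1$ and strict monotonicity. The value of $\kappa_1$ follows from $\varphi_2(t)=(t^2-a_1)/(3a_2-a_1^2)^{1/2}$.

For the standard normal law, $\xi_j=\sqrt j$, so $\varphi_{2l}(0)^2=4^{-l}\binom{2l}l$. By induction these sum to $\kappa_L^*=(2L+1)4^{-L}\binom{2L}L$. The maximum in \eqref{eq:chr} is unchanged by rescaling $T$. Thus $\kappa_L=\kappa_L^*$ for constant $D$. In general $E\{q(T)^2\mid U\}\ge q(0)^2/\kappa_L^*$, and taking expectations gives $\kappa_L\le\kappa_L^*$.
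\end{proof}

For later use, define $K_L(t)=\sum_{l=0}^L\varphi_{2l}(0)\varphi_{2l}(t)$. It is an even polynomial of degree $2L$, and
\begin{equation}\label{eq:K}
K_L(0)=EK_L(T)^2=\kappa_L .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:var}]
Consistency of the fitted coefficients gives
\begin{equation}\label{eq:fit}
\frac1n\sum_i\{\hat g_{wi}-g_w(\z_i)\}^2\topr0 .
\end{equation}
Lemma \ref{lem:design} gives $n\sum_i\omega_{wi}^2\topr\kappa_L/\pi_w$. By the Cauchy--Schwarz inequality we may replace $\hat g_{wi}$ with $g_w(\z_i)$ in \eqref{eq:Vhat}. The result follows from \eqref{eq:lln}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:np}]
Lemma \ref{lem:clt} applies to $\hat\tau_L(\mu_1,\mu_0)$, so it suffices to control the effect of estimating $\mu_w$. Fix $w$ and a fold $\mathcal I$. Let $\hat\mu$ be trained on the other fold, and put $e=\hat\mu-\mu_w$ and $c_i=n^{-1}-\omega_{wi}$. The difference $\hat\tau_{np,L}-\hat\tau_L(\mu_1,\mu_0)$ is a signed sum of four terms of the form $\sum_{i\in\mathcal I}c_ie(\z_i)$.

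Condition on $\F$, the folds, and the data outside $\mathcal I$. The $\z_i$, $i\in\mathcal I$, remain i.i.d. The conditional second moment of this term is therefore at most
\[
\|e\|^2\Big\{\sum_ic_i^2+\Big(\sum_{i\in\mathcal I}c_i\Big)^2\Big\},
\]
where $\|\cdot\|$ is the $L^2$ norm under the law of $\z$. We have $\sum_ic_i=0$ and $\sum_ic_i^2=O_p(n^{-1})$. As the folds come from fair coins,
\[
E\Big\{\Big(\sum_{i\in\mathcal I}c_i\Big)^2\,\Big|\,\F\Big\}=\frac14\sum_ic_i^2 .
\]
Lemma \ref{lem:hist} gives $\|e\|=o_p(1)$, so each term is $o_p(n^{-1/2})$.

The same conditioning and Markov's inequality give \eqref{eq:fit} with $g_w=\mu_w$. Consistency of the variance estimator then follows as in Theorem \ref{th:var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:opt}]
In Step 1 we construct alternatives that shift the mean curves by a polynomial. Step 2 checks that they are local, Step 3 expands their likelihood ratio, and Step 4 deduces the bounds. Expectations are under $P$ unless stated otherwise.

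\textbf{Step 1 (construction).} Let $\Delta=\mu_1-\mu_0$. For a truncation level $A$, define the bounded functions
\[
\chi(\z)=[\Delta(\z)]_A-E[\Delta(\z)]_A,\qquad \psi_{w,x}(\z,y)=[y]_A-E\{[f(w,x)]_A\mid\z\}.
\]
With $\psi_{w,x}$ evaluated at $(\z,f(w,x))$, put
\[
\alpha_w(x)=E\{\chi f(w,x)\},\quad c_w(x)=E\{\psi_{w,x}f(w,x)\},\quad \tilde c_w(x)=E\{\chi\psi_{w,x}f(w,x)\},\quad v_w(x)=E\psi_{w,x}^2 .
\]
These four functions are bounded. They are continuous at $\pi$, because truncation and conditional expectation are $L^2$ contractions. By uniform integrability, $c_w(x)$ and $v_w(x)$ converge to $E\var\{f(w,x)\mid\z\}$ as $A\to\infty$, uniformly in $x$. Fix $A$ so large that both are bounded away from zero.

For fixed $\theta\in\mathbb R$ and large $n$, let $u=\theta/\sqrt n$, $R_w=(2w-1)/\pi_w$ and
\[
\lambda_w(x)=\frac{\alpha_w(\pi)-\alpha_w(x)+R_wc_w(\pi)K_L(t_n(x))}{c_w(x)+u\tilde c_w(x)} .
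\]
Under $P_{n,\theta}$, the covariate has density $1+u\chi$ relative to $P$. Given $\z$, the variable $f(w,x)$ has density $1+u\lambda_w(x)\psi_{w,x}$ relative to its conditional law under $P$. Both integrate to one, and
\[
\Lambda_{w,x}=(1+u\chi)\{1+u\lambda_w(x)\psi_{w,x}\}.
\]
The new mean curve is $m_w+u\alpha_w+u\lambda_w(c_w+u\tilde c_w)$, that is,
\begin{equation}\label{eq:shift}
m_w(x)+u\{\alpha_w(\pi)+R_wc_w(\pi)K_L(t_n(x))\}.
\end{equation}
By \eqref{eq:K},
\begin{equation}\label{eq:der}
\sqrt n\{\tau(P_{n,\theta})-\tau(P)\}=\theta C_A,\qquad C_A=E(\chi\Delta)+\kappa_L\sum_wc_w(\pi)/\pi_w .
\end{equation}

\textbf{Step 2 (the alternatives are local).} Let $\eta_n=d^L/\sqrt n$. As a polynomial in $x-\pi$, the function $n^{-1/2}K_L(t_n(x))$ has constant term $\kappa_Ln^{-1/2}$, and all its coefficients are $O(\eta_n)$. Hence, for large $n$, the shift in \eqref{eq:shift} lies in $\mathcal H(s,C|\theta|\eta_n)$, and
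\[
|u\lambda_w(x)\psi_{w,x}|+|\Lambda_{w,x}-1|\le C|\theta|\big(n^{-1/2}+\eta_n|x-\pi|\big),
\]
where $C$ does not depend on $\theta$. In case (a), $\eta_n$ is bounded, and we restrict $\theta$ to an interval $[-\theta_0,\theta_0]$ on which $C|\theta|\eta_n\le1/4$. In case (b), $\eta_n\to0$, so this inequality eventually holds for each $\theta$. In both cases the two factors of $\Lambda_{w,x}$ eventually lie in $[1/2,3/2]$, and the two numbered conditions of Definition \ref{def:local} hold with $\epsilon_n=O(n^{-1/2})$.

It remains to realize these marginal laws by a random function that satisfies Assumption \ref{a3}. We use rejection sampling. Given $\z$, draw independent copies $f^{1},f^{2},\dots$ from the conditional law under $P$, and independent $V_1,V_2,\ldots\sim U(0,2)$. Define the new value at $(w,x)$ to be $f^{j}(w,x)$, where $j$ is the first index with
\[
V_j\le1+u\lambda_w(x)\psi_{w,x}(\z,f^{j}(w,x)).
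\]
For fixed $n$ these thresholds are continuous in probability at $x=\pi$. The index selected at $x$ thus equals the one selected at $\pi$ with probability tending to one as $x\to\pi$. It follows that the new function is continuous in probability at $\pi$. The bounds on the densities preserve uniform integrability, which gives mean-square continuity, and they also preserve part 3 of Assumption \ref{a3}. So $P_{n,\theta}$ is a local sequence.

\textbf{Step 3 (local asymptotic normality).} Write $\chi_i=\chi(\z_i)$, $\psi_i=\psi_{W_i,X_i}(\z_i,Y_i)$, $\lambda_i=\lambda_{W_i}(X_i)$ and $\lambda_i^*=R_{W_i}K_L(T_i)$. The log-likelihood ratio of the data is
\[
\mathcal L_n(\theta)=\sum_i\{\log(1+u\chi_i)+\log(1+u\lambda_i\psi_i)\}.
\]
Continuity at $\pi$ gives $|\lambda_i-\lambda_i^*|\le o(1)(1+|\lambda_i^*|)$, uniformly in $i$. Lemma \ref{lem:design} and \eqref{eq:K} give
\[
\frac1n\sum_{i:W_i=w}\lambda_i^{*2}\topr\frac{\kappa_L}{\pi_w},\qquad \frac1n\sum_i\lambda_i^{*4}=O_p(1).
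\]
Given $\F$, the pairs $(\chi_i,\psi_i)$ are independent, bounded and centered, and $E(\chi_i\psi_i\mid\F)=0$. Lyapunov's theorem and Chebyshev's inequality, applied conditionally, yield
\[
S_n:=\frac1{\sqrt n}\sum_i(\chi_i+\lambda_i^*\psi_i)\tod N(0,I_A),\qquad \frac1n\sum_i(\chi_i^2+\lambda_i^2\psi_i^2)\topr I_A,
\]
where $I_A=E\chi^2+\kappa_L\sum_wv_w(\pi)/\pi_w>0$. Also $n^{-1/2}\sum_i(\lambda_i-\lambda_i^*)\psi_i$ has conditional mean zero and variance $o_p(1)$. The cubic remainders in the expansion of the logarithms sum to $O_p(n^{-1/2})$. Hence
\begin{equation}\label{eq:lan}
\mathcal L_n(\theta)=\theta S_n-\theta^2I_A/2+o_p(1).
\end{equation}
As $A\to\infty$, both $C_A$ and $I_A$ tend to $V_{np,L}$, and so does $C_A^2/I_A$.

\textbf{Step 4 (conclusions).} For (a) we use Bickel's characteristic-function proof of the convolution theorem \citep{BKRW}, which needs only an interval of values of $\theta$. Let $\hat\vartheta_n$ be regular, and let $\hat Q$ be the characteristic function of its limit. Along a subsequence, $(\sqrt n\{\hat\vartheta_n-\tau(P)\},S_n)\tod(\Gamma,S)$ under $P$. Le Cam's third lemma, \eqref{eq:der} and \eqref{eq:lan} give
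\[
E\exp(\mathrm it\Gamma+\theta S-\theta^2I_A/2)=e^{\mathrm it\theta C_A}\hat Q(t),\qquad|\theta|\le\theta_0 .
\]
Both sides are entire in $\theta$, since $S$ is normal. Taking $\theta=-\mathrm itC_A/I_A$ gives
\[
\hat Q(t)\exp\{t^2C_A^2/(2I_A)\}=E\exp\{\mathrm it(\Gamma-C_AS/I_A)\}.
\]
Let $A\to\infty$. The function $\hat Q(t)\exp(t^2V_{np,L}/2)$ is continuous and is a pointwise limit of characteristic functions. By L\'evy's theorem it is a characteristic function, which proves (a).

For (b) we use the H\'ajek--Le Cam minimax theorem \citep[Theorem 3.11.5]{VW}. It states that if \eqref{eq:der} and \eqref{eq:lan} hold for all $\theta\in\mathbb R$, with $S_n\tod N(0,I_A)$, then every estimator satisfies
\[
\sup_{\Theta\subset\mathbb R\text{ finite}}\liminf_n\max_{\theta\in\Theta}E_{P_{n,\theta}}\ell\big(\sqrt n\{\hat\vartheta_n-\tau(P_{n,\theta})\}\big)\ge E\,\ell\big(C_AI_A^{-1/2}Z\big).
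\]
By Step 2, each such finite family eventually lies in $\mathcal N_\epsilon(P)$. Letting $A\to\infty$ proves (b).

Regularity in (c) is Theorem \ref{th:np}. Since $\ell$ is bounded and continuous, the risk of $\hat\tau_{np,L}$ converges to $E\ell(V_{np,L}^{1/2}Z)$ along every local sequence. If the last claim in (c) failed, there would be $n_j\uparrow\infty$ and laws in $\mathcal N_{1/j}(P)$ whose risks at sample size $n_j$ exceed this limit by a fixed amount. Using $P$ at the other sample sizes would give a local sequence, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $2L\gamma\le1<\gamma\{s\wedge(2L+2)\}$, so parts (a) and (c) of Theorem \ref{th:opt} apply. By Lemma \ref{lem:design}, $\bar N^{2L}\le n\log n<\bar N^{2L+2}$ with probability tending to one. Hence $\Pr(\hat L=L)\to1$, whatever the outcome law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
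\textbf{Step 1 (lower bound).} Given $N_1=N$, at most $2bN+1$ values of $M_1$ satisfy $|X_1-\pi|\le b$. Each has probability at most $C(N+1)^{-1/2}$. Given $U_1$, we have $N_1\sim\mathrm{Bin}(n-1,\rho_nD(U_1))$. Jensen's inequality and \eqref{eq:bin} then give
\begin{equation}\label{eq:ball}
\Pr(|X_1-\pi|\le b)\le C(b\sqrt d+d^{-1/2}).
\end{equation}

We apply Le Cam's two-point method. Let $b=r_n^{1/s}$, and let $\phi:\mathbb R\to[0,1]$ be infinitely differentiable and supported in $[-1,1]$, with $\phi(0)=1$. With $Z$ independent of a standard normal covariate vector, consider
\[
f(w,x)=BZ\qquad\text{and}\qquad f(w,x)=BZ+w\,\eta\,b^s\phi\{(x-\pi)/b\}.
\]
For a small constant $\eta>0$ both laws belong to $\mathcal P(s,B)$. Their effects differ by $\eta r_n$. Conditioning on $\F$ and using \eqref{eq:ball}, the Kullback--Leibler divergence between the laws of the data is at most
\[
C\eta^2\,nr_n^2\min\{1,\ b\sqrt d+d^{-1/2}\}.
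\]
This is at most $2C\eta^2$ in each of the three regimes:
\begin{itemize}
\item in the first, $nr_n^2=1$;
\item in the second, $b\ge1/d$ and $nr_n^2b\sqrt d=1$;
\item in the third, $b\le1/d$ and $nr_n^2d^{-1/2}=1$.
\end{itemize}
For small $\eta$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two laws, any estimator therefore errs by at least $\eta r_n/2$ with probability at least $1/4$.

For (b) we may argue along subsequences, and so treat the cases below separately. The events involved depend only on $\F$, so their probabilities do not depend on $P$.

\textbf{Step 2 (upper bound for $d\ge n^{2/(4s+1)}$).} Now put $b=(n\sqrt d)^{-1/(2s+1)}\wedge d^{-1/2}$ and $q=b\sqrt d$. Then
\[
bd\ge1,\qquad b^s\le r_n,\qquad (nq)^{-1/2}=r_n .
\]
Also $d/(nq)\to0$. Indeed, this ratio equals $\rho_n$ if $d\ge n^{1/s}$, and equals $db^{2s}\le d^{1-s}$ otherwise.

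Consider the intervals $\mathcal J_j=\pi+(4b/c_l)[2j,2j+1]$ for $0\le j\le k_s$. By Lemma \ref{lem:design}, all degrees lie in $[c_ld/2,2c_ud]$ with probability tending to one. Then $N_i\mathcal J_j$ has length at least $2$, so the number of integers in it is of order $bd$. All of them lie within $O(\sqrt{N_i})$ of $\pi N_i$. The de Moivre--Laplace local limit theorem gives $\Pr(X_i\in\mathcal J_j\mid G_n)\asymp q$, uniformly in $i$ and $j$. Since $\sqrt{ndq}=o(nq)$, Lemma \ref{lem:cov} shows that, with probability tending to one, each interval contains the exposures of at least $cnq$ units from each arm.

Within each arm, take units in the order of their indices to form as many disjoint groups as possible, each with one unit from every interval. For each group, interpolate the points $(X_i,Y_i)$ by a polynomial of degree at most $k_s$ and evaluate it at $\pi$. Average these values over the groups.

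The nodes are at least $4b/c_l$ apart and within $(2k_s+1)4b/c_l$ of $\pi$. The Lagrange weights are thus bounded by $(2k_s+1)^{k_s}$. They reproduce the Taylor polynomial of $m_w$ at $\pi$. Given $\F$, the average therefore has bias $O(b^s)$ for $m_w(\pi)$ and variance $O(1/(nq))$, uniformly over $\mathcal P(s,B)$. The difference between the two arms has error $O_p(r_n)$.

\textbf{Step 3 (upper bound for $d<n^{2/(4s+1)}$ and rational $\pi$).} Let $\nu$ be the denominator of $\pi$, and note that $d\le n^{2/5}$. We first find a set $\mathcal K_n$ of positive multiples of $\nu$, all of order $d$, with $\liminf\Pr(N_1\in\mathcal K_n)>0$.

If $d$ converges to a finite limit, take $\mathcal K_n=\{\nu\}$ and use the Poisson limit of $N_1$ given $U_1$. If $d\to\infty$, take all multiples of $\nu$ in $[c_ld/2,2c_ud]$. For each $\nu$th root of unity $\zeta\ne1$,
\[
|E(\zeta^{N_1}\mid U_1)|=|1+\rho_nD(U_1)(\zeta-1)|^{n-1}\le e^{-cd}
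\]
for large $n$. Hence $\Pr(\nu\text{ divides }N_1)\to1/\nu$, and Chebyshev's inequality gives $\Pr(N_1\in\mathcal K_n)\to1/\nu$.

Let $S=\{i:N_i\in\mathcal K_n\}$. Given $U_1,U_2$, the pairs $(E_{1j},E_{2j})$, $j\ge3$, are i.i.d. Each is within total variation distance $2c_u^2\rho_n^2$ of a pair of independent Bernoulli variables with means $\rho_nD(U_1)$ and $\rho_nD(U_2)$. Moreover $\Pr(E_{12}=1)\le c_u\rho_n$, and $U_1,U_2$ are independent. So the law of $(N_1,N_2)$ is within $O(n\rho_n^2+\rho_n)=o(1)$ of a product law. Thus $\var|S|=o(n^2)$, and $|S|\ge cn$ with probability tending to one.

For $i\in S$, the number $\pi N_i$ is an integer, and Stirling's formula gives $\Pr(X_i=\pi\mid G_n)\asymp d^{-1/2}$. Apply Lemma \ref{lem:cov} with $q_n=Cd^{-1/2}$, noting that $n^{1/2}d^{1/4}=o(n/\sqrt d)$. With probability tending to one, each arm has at least $cn/\sqrt d$ units with $X_i=\pi$. Given $\F$, the difference in means over the units with $X_i=\pi$ is unbiased for $\tau$ and has variance $O(\sqrt d/n)=O(r_n^2)$.
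\end{proof}

\section*{Lemmas}

The first lemma controls the dependence between exposures for arbitrary functions, including indicators. Its covariance inequality is the maximal correlation bound for overlapping sums \citep{DKS,Yu}, whose short proof we include.

\begin{lemma}\label{lem:cov}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and fix $c>0$. Let the set $S\subset\{i:N_i\ge cd\}$ and the functions $\phi_i(\cdot)$ be determined by $G_n$. Write $\phi_i=\phi_i(M_i)$, and suppose that $E(\phi_i^2\mid G_n)\le q_n$ for $i\in S$, with $q_n$ deterministic. Then
\[
\sum_{i\in S}\{I(W_i=w)\phi_i-\pi_wE(\phi_i\mid G_n)\}=O_p\big(\sqrt{ndq_n}\big).
\]
\end{lemma}

\begin{proof}
Condition on $G_n$. The sum equals
\[
(2w-1)\sum_{i\in S}(W_i-\pi)\phi_i+\pi_w\sum_{i\in S}\{\phi_i-E(\phi_i\mid G_n)\}.
\]
If $i\ne j$ are not adjacent, then $W_i$ is independent of $(W_j,M_i,M_j)$. The first sum thus has conditional second moment at most $q_n\sum_i(1+N_i)$, whose expectation is $O(ndq_n)$.

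For the second sum, use the orthonormal basis $\varepsilon_J=\prod_{l\in J}\{(W_l-\pi)/\sqrt{\pi(1-\pi)}\}$. Let $\partial i$ be the set of neighbors of $i$. Since $\phi_i$ is symmetric in their treatments,
\[
\phi_i-E(\phi_i\mid G_n)=\sum_{k=1}^{N_i}c_{ik}\binom{N_i}k^{-1/2}\sum_{J\subset\partial i,\,|J|=k}\varepsilon_J,\qquad\sum_kc_{ik}^2\le q_n .
\]
Put $N_{ij}=|\partial i\cap\partial j|$. For $1\le k\le N_i$ we have $\binom{N_{ij}}k/\binom{N_i}k\le N_{ij}/N_i$. Hence
\[
|\cov(\phi_i,\phi_j\mid G_n)|\le\sum_{k=1}^{N_{ij}}|c_{ik}c_{jk}|\binom{N_{ij}}k\binom{N_i}k^{-1/2}\binom{N_j}k^{-1/2}\le\frac{q_nN_{ij}}{\sqrt{N_iN_j}}\le\frac{q_nN_{ij}}{cd}.
\]
Finally, $\sum_{i,j}N_{ij}=\sum_lN_l^2$ has expectation at most $n(c_ud+c_u^2d^2)$. The second sum therefore also has second moment $O(ndq_n)$.
\end{proof}

\begin{lemma}\label{lem:design}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and $d\gg\log n$. Then:
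\begin{enumerate}
\item[(a)] $\max_i|N_i/\{dD(U_i)\}-1|\topr0$ and $\max_i|X_i-\pi|\topr0$.
\item[(b)] $n^{-1}\sum_{i:W_i=w}T_i^k\topr\pi_wET^k$ for every integer $k\ge0$.
\item[(c)] With probability tending to one, the weights \eqref{eq:w} exist, and $\sum_i\omega_{wi}q(X_i)=q(\pi)$ for every polynomial $q$ of degree at most $2L+1$. Moreover,
\[
n\sum_i\omega_{wi}^2\topr\kappa_L/\pi_w,\qquad\max_i|\omega_{wi}|=O_p(n^{-3/4}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given $U_i$, the degree $N_i$ is $\mathrm{Bin}(n-1,\rho_nD(U_i))$. Given $G_n$, the count $M_i$ is $\mathrm{Bin}(N_i,\pi)$. Chernoff's inequality and a union bound give (a).

Let $\nu_k(N)$ be the $k$th moment of a standardized $\mathrm{Bin}(N,\pi)$ variable. It tends to $EZ^k$ as $N\to\infty$. By (a), uniformly in $i$,
\[
E(T_i^k\mid G_n)=(d/N_i)^{k/2}\nu_k(N_i)=D(U_i)^{-k/2}EZ^k+o_p(1).
\]
The average of these quantities tends to $ET^k$. The set $S=\{i:N_i\ge c_ld/2\}$ contains all units with probability tending to one, and $E(T_i^{2k}\mid G_n)\le C$ on $S$. Lemma \ref{lem:cov} now gives (b), because $\sqrt{nd}/n=\sqrt{\rho_n}\to0$.

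The weights are unchanged if $\mathbf t_i$ is replaced by $\tilde{\mathbf t}_i=(1,T_i,\dots,T_i^{2L+1})^\top$. By (b), $\hat{\mathbb H}=n^{-1}\sum_{i:W_i=w}\tilde{\mathbf t}_i\tilde{\mathbf t}_i^\top\topr\pi_w\mathbb H_L$. Direct calculation gives
\[
\sum_i\omega_{wi}\tilde{\mathbf t}_i=\mathbf e_1,\qquad n\sum_i\omega_{wi}^2=\mathbf e_1^\top\hat{\mathbb H}^{-1}\mathbf e_1 .
\]
Finally, $\max_i|\omega_{wi}|\le O_p(n^{-1})\max_i|\tilde{\mathbf t}_i|$, and $\max_i|\tilde{\mathbf t}_i|^4\le\sum_i|\tilde{\mathbf t}_i|^4=O_p(n)$ by (b).
\end{proof}

\begin{lemma}\label{lem:clt}
Assume the conditions of Theorem \ref{th:lin}. Let $g_1,g_0$ be fixed square-integrable functions, and put $\Delta=g_1-g_0$. Suppose that under $P$ each residual $f(w,\pi)-g_w(\z)$ has mean zero and is uncorrelated with $\Delta(\z)$. Then, under every local sequence,
\[
\sqrt n\{\hat\tau_L(g_1,g_0)-\tau(P_n)\}\tod N(0,V_L(g_1,g_0)).
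\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (bias).} Let $m_{w,n}\in\mathcal H(s,B+1)$ be the mean curves under $P_n$. Since the weights sum to one,
\[
E\{\hat\tau_L(g_1,g_0)\mid\F\}=\sum_w(2w-1)\sum_i\omega_{wi}m_{w,n}(X_i).
\]
Put $s_L=s\wedge(2L+2)$. The Taylor polynomial of $m_{w,n}$ at $\pi$ of degree $k_s\wedge(2L+1)$ has error at most $(B+1)|x-\pi|^{s_L}$, and the weights reproduce it. By Lemma \ref{lem:design} and the bound $|T_i|^{2s_L}\le1+T_i^{4L+4}$,
\[
\Big|\sum_i\omega_{wi}m_{w,n}(X_i)-m_{w,n}(\pi)\Big|\le Cd^{-s_L/2}\Big(n\sum_i\omega_{wi}^2\Big)^{1/2}\Big(\frac1n\sum_i|T_i|^{2s_L}\Big)^{1/2}=O_p(d^{-s_L/2}).
\]
This is $o_p(n^{-1/2})$ by \eqref{eq:deg}.

\textbf{Step 2 (fluctuation).} Let $\Delta_i^\circ$ and $e_i^\circ$ be $\Delta(\z_i)$ and $Y_i-g_{W_i}(\z_i)$, centered given $\F$. After centering and scaling by $\sqrt n$, the estimator is $\sum_i\zeta_i$, where
\[
\zeta_i=n^{-1/2}\Delta_i^\circ+(2W_i-1)\sqrt n\,\omega_{W_ii}\,e_i^\circ .
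\]
These terms are conditionally independent. Their conditional variances sum to
\[
\var_{P_n}\Delta(\z)+\sum_wn\sum_i\omega_{wi}^2\var(e_i^\circ\mid\F)+2\sum_w(2w-1)\sum_i\omega_{wi}\cov(\Delta_i^\circ,e_i^\circ\mid\F).
\]
By \eqref{eq:mom}, uniformly over units in arm $w$, the variance of $e_i^\circ$ tends to $E_P\{f(w,\pi)-g_w(\z)\}^2$ and the covariance tends to zero. Also $\sum_i|\omega_{wi}|\le(n\sum_i\omega_{wi}^2)^{1/2}=O_p(1)$. The display therefore converges in probability to $V_L(g_1,g_0)$.

Let $v_i=n^{-1/2}+\sqrt n|\omega_{W_ii}|$. Then $|\zeta_i|\le v_i(|\Delta_i^\circ|+|e_i^\circ|)$, with $\sum_iv_i^2=O_p(1)$ and $\max_iv_i=o_p(1)$. The squares of $|\Delta_i^\circ|+|e_i^\circ|$ are conditionally uniformly integrable, so Lindeberg's condition holds in probability. The conditional characteristic function of $\sum_i\zeta_i$ thus converges in probability to the normal one. Bounded convergence finishes the proof.
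\end{proof}

The last lemma adapts the universal consistency argument of \citet{Stone} to outcomes that are not identically distributed.

\begin{lemma}\label{lem:hist}
Under the conditions of Theorem \ref{th:lin} and any local sequence, the histogram $\hat\mu$ trained on the arm-$w$ units of either fold satisfies $\|\hat\mu-\mu_w\|\topr0$. Here $\|\cdot\|$ is the $L^2$ norm under the $P_n$-law of $\z$.
\end{lemma}

\begin{proof}
Condition on $\F$ and the folds. The training sample has size $k$, with $k/n\topr\pi_w/2$. Let $q_j$ be the probability of cell $j$, and let $k_j$ be its number of training points. For variables $F_i=F_i(\z_i,Y_i)$, let $\mathsf HF$ be their histogram of cell means. Given that $\z_i$ is in cell $j$, the count $k_j$ is $1+\mathrm{Bin}(k-1,q_j)$, independently of $F_i$. Jensen's inequality and \eqref{eq:bin} give
\begin{equation}\label{eq:contr}
E\|\mathsf HF\|^2\le\sum_jq_j\sum_iE\{I(\z_i\in\text{cell }j)F_i^2/k_j\}\le\frac1k\sum_iEF_i^2 .
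\end{equation}

Fix $\eta>0$. Choose a finite linear combination $\phi$ of indicators of dyadic cubes with $E_P\{\phi(\z)-\mu_w(\z)\}^2<\eta^2$. For large $n$, the function $\phi$ is constant on cells and $\|\phi-\mu_w\|\le\eta$. By uniform integrability, choose $A$ so that $E(Y_i-[Y_i]_A)^2\le\eta^2$ for all $i$ and all large $n$. Write $Y_i=\phi(\z_i)+\xi_i+\zeta_i$, where
\begin{align*}
\xi_i&=[Y_i]_A-E([Y_i]_A\mid\z_i),\\
\zeta_i&=\{Y_i-[Y_i]_A-E(Y_i-[Y_i]_A\mid\z_i)\}+\{E(Y_i\mid\z_i)-\phi(\z_i)\}.
\end{align*}

For $|x-\pi|\le\delta_n$, the joint and covariate density ratios tend to one uniformly. Hence
\[
|E_{P_n}\{f(w,x)\mid\z\}-E_P\{f(w,x)\mid\z\}|\le o(1)\,E_P\{|f(w,x)|\mid\z\}.
\]
Together with mean-square continuity, this shows that $E(Y_i\mid\z_i)-\mu_w(\z_i)\to0$ in $L^2$, uniformly over the training units. So $\max_iE\zeta_i^2\le4\eta^2+o(1)$, and \eqref{eq:contr} gives the same bound for $E\|\mathsf H\zeta\|^2$.

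Given the covariates, the $\xi_i$ are independent and centered, with variances at most $A^2$. By \eqref{eq:bin},
\[
E\|\mathsf H\xi\|^2\le A^2\sum_jq_jE\frac2{1+k_j}\le\frac{2A^2J_n}k .
\]
The function $\mathsf H\phi$ differs from $\phi$ only on empty cells, so
\[
E\|\mathsf H\phi-\phi\|^2\le\sup\phi^2\sum_jq_j(1-q_j)^k\le\sup\phi^2\,\frac{J_n}k .
\]
Since $J_n=o(n)$, the triangle inequality gives $(E\|\hat\mu-\mu_w\|^2)^{1/2}\le3\eta+o_p(1)$. As $\eta$ is arbitrary, the lemma follows.
\end{proof}

\end{document}
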